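# Finite-sample inference from half-samples for longitudinal and other models with symmetric errors

Claude

*Autonomous unpublished manuscript*

## Summary

Confidence intervals that adapt to sparse and dense longitudinal designs rest on normal approximations. We show that quantiles of estimates computed on random halves of the subjects have guaranteed coverage in finite samples. The subjects must have independent symmetric errors, and the estimation error must be odd in those errors up to a known bias allowance. The estimator is otherwise arbitrary and may be tuned in any way on the omitted half. The error probability is at most twice its nominal value, the factor two is sharp, and the range of 39 half-sample estimates, each widened by its allowance, has coverage at least 95%. This extends Hartigan's typical value theorem to general estimators. Tripling the radius gives the same guarantee in any norm, and the factor three is sharp in general.

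For a longitudinal mean with a known curvature bound, we obtain intervals and simultaneous bands that are valid for all visit times, numbers of visits and forms of within-subject dependence. Under standard regularity conditions, the local linear interval is asymptotically equivalent to the full-sample interval of the same nominal level that uses the true variance. We also give a weaker guarantee that needs no symmetry, and settle a question of Kim & Zhao (2013) on permutation-averaged self-normalization.

**Keywords:** Confidence band; Dense longitudinal data; Half-sample; Sample splitting; Self-normalization; Sparse longitudinal data; Typical value theorem

## 1. Introduction

A longitudinal study follows $n$ independent subjects and measures subject $i$ at times $X_{i1},\ldots,X_{in_i}$. A standard model for the responses is

$$Y_{ij}=\mu(X_{ij})+e_{ij},\qquad e_{ij}=\upsilon_i(X_{ij})+\sigma(X_{ij})\varepsilon_{ij}\qquad(i=1,\ldots,n;\ j=1,\ldots,n_i).\tag{1}$$

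Here $\mu$ is the population mean, $\upsilon_i$ is a centred random trajectory with covariance function $\gamma$, and the $\varepsilon_{ij}$ have mean zero and unit variance. The aim is a confidence interval for $\mu(x)$, or a band for $\mu$, whose validity does not depend on how densely the subjects were observed.

Kim & Zhao (2013) approached this problem by self-normalization, which removes the need to know the convergence rate or to estimate $\gamma$. One of their methods recomputes the estimator on initial segments of randomly permuted subjects; they left its asymptotic normality open. Zhang & Wang (2016) gave pointwise limit theory from sparse to dense designs, and Cai & Hu (2024) gave simultaneous bands. Kassi & Patilea (2025) bounded the error of a Gaussian approximation when the design density is known. These methods need moment conditions and many subjects of small influence. They do not guarantee a stated coverage for the design actually observed.

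Finite-sample guarantees are available under symmetry, but for restricted procedures. The typical value theorem of Hartigan (1969) says that subsample means of independent, continuous, symmetric observations cut the line into intervals that are equally likely to contain the centre. It extends to monotone location M-estimators (Maritz, 1979; Efron, 1982, Ch. 9) and to suitably structured subsamples in linear regression (Hartigan, 1970). Sign changes also give joint regions for a whole regression vector (Csáji et al., 2015) and regions for a mean vector (Arlot et al., 2010). For least squares with Gaussian errors, Hansen (2022) bounds the jackknife $t$-ratio by a Cauchy variable.

General estimators can be handled by computing them on disjoint batches (Ibragimov & Müller, 2010; Canay et al., 2017; Kuchibhotla et al., 2024). Under symmetry alone, the nonrandomized 95% intervals of this kind need six batches, each of which must identify the parameter. Repeated sample splitting permits data-driven tuning, but its usual finite-sample analysis aggregates tests that each have the precision of half the sample (Meinshausen et al., 2009).

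We prove a typical value theorem for every estimator whose error changes sign, up to a known bias allowance, when the errors of the subjects it uses are reflected. Linearity, monotonicity, moments and identical distributions are not needed. Nuisance parameters are allowed, as is arbitrary tuning on the omitted subjects. A second theorem gives confidence balls in any normed space. For model (1) with symmetric errors and a known curvature bound, these results give intervals and bands with no condition on the design.

The group of subsamples that we use is Hartigan's. The counting step for intervals is the tournament bound of Landau (1953), used for prediction intervals by Barber et al. (2021) and for tests with exchangeable errors by Guan (2024). Our new step is to view each half-sample estimate as a comparison between two reflected versions of the data. These comparisons need not be transitive, and the omitted half is common to both versions.

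## 2. Motivation

Let $K$ be a kernel, $b$ a bandwidth and $f$ the density of the $X_{ij}$, and write $K_{ij}=K\{(X_{ij}-x)/b\}$. The estimator of Kim & Zhao (2013), based on the first $m$ subjects, is

$$\hat\mu_m(x)=\frac1{H_m}\sum_{i=1}^m\frac1{n_i}\sum_{j=1}^{n_i}Y_{ij}K_{ij},\qquad H_m=\sum_{i=1}^m\frac1{n_i}\sum_{j=1}^{n_i}K_{ij}.\tag{2}$$

Put $\tau_n=n^{-1}\sum_i n_i^{-1}$, $\psi_K=\int K^2$ and $\kappa=\int u^2K(u)\,du$. The leading bias of $\hat\mu_n(x)$ is $b^2\rho(x)$, where $\rho=\kappa(\mu''/2+\mu'f'/f)$, and its approximate variance is

$$s_n^2=\frac1n\left[(1-\tau_n)\gamma(x,x)+\frac{\tau_n\psi_K\{\gamma(x,x)+\sigma^2(x)\}}{bf(x)}\right].\tag{3}$$

For fixed $c\in(0,1)$, their permutation-averaged statistic is

$$\tilde T_n=\frac{\hat\mu_n(x)-\mu(x)-b^2\rho(x)}{\tilde V_n},\tag{4}$$

where $\tilde V_n^2$ is the average of $n^{-3}\sum_{m=\lfloor cn\rfloor}^n m^2\{\hat\mu_m(x)-\hat\mu_n(x)\}^2$ over $L$ independent random orderings of the subjects. Let $c_1=6/(1-3c^2+2c^3)$.

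**Theorem 1.** *Suppose that Assumption 1 in the Appendix holds.*

*(i) If $L$ is fixed, then $\tilde T_n\to G/(L^{-1}\sum_{r=1}^LQ_r)^{1/2}$ in distribution. Here $G,Q_1,\ldots,Q_L$ are independent, $G$ is standard normal, and each $Q_r$ is the integral over $[c,1]$ of a squared Brownian bridge. This limit is not normal.*

*(ii) If $L\to\infty$ and $\log L=o(nb)$, then $c_1\tilde V_n^2/s_n^2\to1$ in probability and $\tilde T_n\to N(0,c_1)$ in distribution.*

Theorem 1 answers their question and justifies their rule-of-thumb interval when $L$ is large. Assumption 1 includes their sparse and dense settings, as well as intermediate and mixed designs.

Permuted recursive estimates therefore recover the full-sample precision. The proof, however, requires every subject to be negligible, and this may fail when few subjects are seen near $x$. We make two changes. We stop each permuted recursion at a $\mathrm{Bin}(n,1/2)$ time, so that subjects are retained by independent fair coin tosses. We then use quantiles of the resulting estimates in place of their mean square.

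## 3. Unified approaches with finite-sample coverage

### 3·1. A typical value theorem for general estimators

Let $Z=(Z_1,\ldots,Z_n)$ be the data. For each $i$, let $\phi_i$ be a measurable map with $\phi_i\{\phi_i(z)\}=z$, called a reflection. For $S\subseteq\{1,\ldots,n\}$, let $Z^S$ be obtained by replacing $Z_i$ with $\phi_i(Z_i)$ for $i\in S$. We assume that

$$Z^S\text{ has the same distribution as }Z\text{ for every }S.\tag{5}$$

This holds if the subjects are independent and each reflection preserves the distribution of its subject. In model (1), the reflection changes the sign of the whole vector $e_i=(e_{i1},\ldots,e_{in_i})$. Reflections may depend on unknown parameters, since they are never computed.

For each $S$, let $\hat\theta_S(Z)$ be an estimate of a real parameter $\theta$ and let $\beta_S(Z)\in[0,\infty]$ be a bias allowance. We assume that, almost surely,

$$|\hat\theta_S(Z)+\hat\theta_S(Z^S)-2\theta|\le\beta_S(Z)+\beta_S(Z^S).\tag{6}$$

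With $\beta_S=0$, this says that reflecting the subjects in $S$ reverses the estimation error. If $S$ is empty or does not identify $\theta$, we take $\beta_S=\infty$. The subjects outside $S$ are identical in $Z$ and $Z^S$, so they may be used freely to choose among estimators that satisfy (6).

We choose subsets $S_1,\ldots,S_B$ in one of two ways.

- In the *random scheme*, they are independent, uniformly distributed over all subsets, and independent of $Z$.
- In the *group scheme*, they are the nonempty members of a fixed family that is closed under symmetric difference, such as the family of all subsets.

For an integer $1\le k\le(B+1)/2$, define

$$I=[\ell,u],\tag{7}$$

where $\ell$ is the $k$th smallest of the $\hat\theta_{S_r}-\beta_{S_r}$ and $u$ is the $k$th largest of the $\hat\theta_{S_r}+\beta_{S_r}$. The nominal error on each side is $k/(B+1)$.

**Theorem 2.** *(i) Under (5) and (6), for either scheme and every $n$,*

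$$\mathrm{pr}(\theta<\ell)\le\frac{2k-1}{B+1},\qquad \mathrm{pr}(\theta>u)\le\frac{2k-1}{B+1}.$$

*(ii) The ratio of $\mathrm{pr}(\theta<\ell)$ to $k/(B+1)$ can be arbitrarily close to two, even for linear unbiased estimators of the mean of independent $N(\theta,1)$ observations.*

For $k=1$ the guaranteed and nominal levels coincide. In particular, $B=39$ and $k=1$ give coverage at least 95%.

The interval also inherits the convergence rate of the estimator. If $I$ is not contained in $[\theta-t,\theta+t]$, then at least $k$ of the subsets have $|\hat\theta_{S_r}-\theta|+\beta_{S_r}>t$. In the random scheme, Markov's inequality gives

$$\mathrm{pr}\{I\not\subseteq[\theta-t,\theta+t]\}\le(B/k)\,\mathrm{pr}(|\hat\theta_{S_1}-\theta|+\beta_{S_1}>t).\tag{8}$$

*Remark 1.* Consider the clustered regression $Y_i=D_i\eta+e_i$, with fixed matrices $D_i$ and independent error vectors that are each symmetric about zero. Let $\theta$ be one coordinate of $\eta$. Any regression-equivariant estimator that changes sign with the responses satisfies (6) with $\beta_S=0$ when it is computed from the clusters in $S$. Examples are least squares and generalized least squares with an even, translation-invariant covariance estimate. Least trimmed squares and redescending M-estimators also qualify when uniquely defined. Theorem 2 applies whatever the cluster sizes, leverages, covariances and number of regressors.

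One half is the largest sampling fraction for which the error is always bounded by a multiple of its nominal value.

**Proposition 1.** *Assume (5) and (6). Let $S$ contain each subject independently with probability $p\in(0,1)$, independently of $Z$, and put $W=\mathrm{pr}(\hat\theta_S-\beta_S\le\theta\mid Z)$. Then*

$$\mathrm{pr}(W\le\alpha)\le(2\alpha)^{\min\{1,\,(1-p)/p\}}.$$

*For $p>1/2$ the exponent cannot be increased.*

### 3·2. Confidence balls in any norm

Now let $\theta$ and $\hat\theta_S$ lie in a normed space, and read the absolute value in (6) as the norm. All norms below are assumed measurable. Let $C=C(Z)$ be any statistic in that space, for instance the full-sample estimate. Let $R$ be the $k$th largest of

$$\|\hat\theta_{S_r}-C\|+\beta_{S_r}\qquad(r=1,\ldots,B).$$

**Theorem 3.** *(i) Under (5) and (6), for either scheme and every $n$,*

$$\mathrm{pr}(\|C-\theta\|\le3R)\ge1-\frac{4k-2}{B+1}.$$

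*(ii) For every group scheme there is an example satisfying (5) and (6), with the supremum norm, in which replacing $3$ by any smaller constant gives coverage zero.*

The guarantee is the same as the two-sided guarantee of Theorem 2. It involves neither the dimension nor an entropy or anti-concentration condition.

### 3·3. Sparse and dense longitudinal data

Suppose that $\mu'$ is Lipschitz, with known constant $M$, on the time interval. Consider smoothers and bias allowances of the form

$$\hat\mu_S(x)=\sum_{i\in S}\sum_{j=1}^{n_i}w_{ij}Y_{ij},\qquad\beta_S(x)=\frac M2\sum_{i\in S}\sum_{j=1}^{n_i}|w_{ij}|(X_{ij}-x)^2,\tag{9}$$

where $\sum w_{ij}=1$ and $\sum w_{ij}(X_{ij}-x)=0$. The weights may be any measurable functions of $x$, $S$, the whole design, and the responses of the subjects outside $S$. If the rule produces no such weights, set $\hat\mu_S(x)=0$ and $\beta_S(x)=\infty$.

Thus the bandwidth may be chosen by cross-validation on the omitted half. The weights may also use a covariance function estimated there, however poorly. Worst-case bias allowances are standard (Armstrong & Kolesár, 2020), and a smoothness bound cannot in general be learned from the data (Low, 1997).

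**Theorem 4.** *Suppose that, given all $n_i$ and $X_{ij}$, the vectors $e_1,\ldots,e_n$ are independent and each $e_i$ has the same distribution as $-e_i$. Suppose that $\mu'$ is Lipschitz with constant $M$. For either scheme, each of the following events has conditional probability at least $1-(4k-2)/(B+1)$ given the design.*

*(i) The interval (7) formed from (9) contains $\mu(x)$.*

*(ii) The band $C(x)\pm3R$ contains $\mu(x)$ for all $x$ in a given set $\mathcal X$. Here $C$ is any estimate of $\mu$, and $R$ is the $k$th largest of $\sup_{\mathcal X}|\hat\mu_{S_r}-C|+\sup_{\mathcal X}\beta_{S_r}$.*

The symmetry condition covers centred Gaussian trajectories and errors with arbitrary subject-specific covariances, as well as heavy-tailed elliptical errors. Visit times may be common, irregular or clustered. If too few subjects are informative about $\mu(x)$, the interval is unbounded.

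We next show that using half-samples loses no first-order precision. Let $\hat\mu_S$ be the local linear estimator with subject weights $1/n_i$ (Li & Hsing, 2010). Let its bandwidth $\hat b_S$ depend only on $S$ and the subjects outside $S$. Let $\tilde\mu_n$ be the same estimator computed from all subjects with bandwidth $b$.

**Theorem 5.** *Suppose that Assumption 1 holds, $K\ge0$ and $|\mu''(x)|\le M$; symmetry of the errors is not required. Use the random scheme, and suppose that $\hat b_{S_1}/b\to1$ in probability. Then, for each $r$,*

$$\hat\mu_{S_r}(x)=\tilde\mu_n(x)+s_nG_r+o_p(s_n),\qquad\beta_{S_r}(x)=M\kappa b^2/2+o_p(s_n).\tag{10}$$

*Given the data, the $G_r$ are independent with a common distribution that converges in probability to $N(0,1)$. If $B\to\infty$ and $k/B\to\alpha\in(0,1/2)$, the endpoints of (7) are*

$$\tilde\mu_n(x)\pm(z_{1-\alpha}s_n+M\kappa b^2/2)+o_p(s_n),\tag{11}$$

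*where $z_{1-\alpha}$ is the standard normal quantile, and $\liminf\mathrm{pr}\{\mu(x)\in I\}\ge1-2\alpha$.*

The quantity $s_n$ in (11) is the standard error (3) for all $n$ subjects. The procedure attains it without estimating $\gamma$, $\sigma^2$ or $f$.

### 3·4. Inference without symmetry

Without distributional restrictions there is no useful confidence interval for a mean (Bahadur & Savage, 1956). Nevertheless, half-samples capture the variability of every estimator in the following sense.

**Theorem 6.** *Let $Z_1,\ldots,Z_n$ be independent with arbitrary distributions. Let $\hat\theta_S$ be any real measurable function of $(Z_i)_{i\in S}$, take $\beta_S=0$, and use a group scheme. Put $\delta=(8k-6)/(B+1)$.*

*(i) If $I'$ is computed in the same way from an independent copy of $Z$, then $\mathrm{pr}(I\cap I'=\emptyset)\le\delta$. Moreover, there is a nonrandom number $\theta^*$ with $\mathrm{pr}(\theta^*\in I)\ge1-\delta^{1/2}$.*

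*(ii) The exponent $1/2$ cannot be replaced by any number greater than $1/(e\log2)\approx0{\cdot}531$.*

The number $\theta^*$ depends on the distribution and on the procedure. It need not equal the parameter of interest, which is why Theorem 2 needs (6).

## 4. Numerical results

Table 1 compares intervals when the bias allowance is negligible relative to $s_n$. Its entries are calculated from Theorem 2 and the limit (10); they are not simulation results. For $B=39$ and $k=1$, the mean limiting half-length is the expected maximum of 39 standard normal variables. The last row is the convex hull method of Kuchibhotla et al. (2024), using five or six equally precise disjoint batches with probabilities 0·6 and 0·4.

**Table 1.** *Coverage percentages and mean limiting half-lengths, in units of $s_n$*

| Interval | Guaranteed under symmetry | Limiting coverage | Half-length |
|---|---|---|---|
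| Normal interval with true $s_n$ | — | 95 | 1·96 |
| (7), $B$ large, $k/(B+1)=0{\cdot}025$ | 90 | 95 | 1·96 |
| (7), $B=39$, $k=1$ | 95 | 95 | 2·15 |
| (7), $B$ large, $k/(B+1)=0{\cdot}0125$ | 95 | 97·5 | 2·24 |
| Hull of disjoint batches | 95 | 95 | 2·80 |

A guaranteed 95% interval is thus about 10% longer than the infeasible normal interval. Sign-change tests on many disjoint batches can also approach 1·96, but they need the estimator to behave well on small batches. The band in Theorem 4(ii) pays the larger factor three. Theorem 3(ii) does not exclude a smaller factor for particular smoothers.

## Appendix: Regularity conditions and proofs

The following conditions are used only in Theorems 1 and 5.

**Assumption 1.**

(i) The kernel $K$ is symmetric and Lipschitz, has bounded support and integrates to one.

(ii) The families $\{\upsilon_i\}$, $\{X_{ij}\}$ and $\{\varepsilon_{ij}\}$ are mutually independent, and each consists of independent and identically distributed elements.

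(iii) Near $x$, the functions $f$ and $\mu$ are twice continuously differentiable, $\sigma^2$ is continuous, and $E|\upsilon_i(\cdot)+\sigma(\cdot)\varepsilon_{ij}|^4$ is bounded. The function $\gamma$ is continuous near $(x,x)$. Both $f(x)$ and $\gamma(x,x)$ are positive.

(iv) The $n_i$ are nonrandom and may depend on $n$. Also $b\to0$, $nb\to\infty$, $b^2=O(s_n)$ and $b\sum_in_i^{-3}=o\{(nb^2+n\tau_nb)^2\}$.

Random $n_i$ that are independent of the other variables are handled by conditioning. Given $nb\to\infty$, the last condition in (iv) holds if $\tau_n$ is bounded away from zero, if $b\min_in_i\to\infty$, if the $n_i$ have a common order, or if $nb^2\to\infty$.

*Proof of Theorem 1.* Write $a_n=nbf(x)s_n$, so that $a_n^2\asymp nb^2+n\tau_nb$. Define

$$\xi_i=\frac1{n_i}\sum_je_{ij}K_{ij},\quad\zeta_i=\frac1{n_i}\sum_j\{\mu(X_{ij})-\mu(x)\}K_{ij},\quad\nu_i=\frac1{n_i}\sum_jK_{ij},\quad\bar\nu_i=\frac1{n_i}\sum_j|K_{ij}|.$$

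Separating diagonal and off-diagonal terms gives, uniformly in $i$,

$$E\xi_i^2=\left[(1-n_i^{-1})b^2f^2(x)\gamma(x,x)+n_i^{-1}bf(x)\psi_K\{\gamma(x,x)+\sigma^2(x)\}\right]\{1+o(1)\}.$$

Hence $\sum E\xi_i^2/a_n^2\to1$. The number of visits of subject $i$ in the kernel window is binomial with mean $O(n_ib)$. It follows that $E\bar\nu_i^2=O(b^2+b/n_i)$ and $E\bar\nu_i^4=O(b^4+b/n_i^3)$. Minkowski's inequality, conditionally on the design, gives $E\xi_i^4=O(E\bar\nu_i^4)$, so $\sum E\xi_i^4=o(a_n^4)$. Therefore

$$\sum\xi_i/a_n\to N(0,1),\qquad\sum\xi_i^2/a_n^2\to1,\qquad\max_i|\xi_i|/a_n\to0,\tag{12}$$

the first in distribution and the others in probability.

Computing means and variances shows that $H_n/\{nbf(x)\}\to1$ and $\sum\bar\nu_i/(nb)\to f(x)\int|K|$ in probability, and that $\sum\zeta_i=nb^3f(x)\rho(x)+o(nb^3)+O_p(ba_n)$. Since $b^2=O(s_n)$,

$$\{\hat\mu_n(x)-\mu(x)-b^2\rho(x)\}/s_n=\sum\xi_i/a_n+o_p(1).\tag{13}$$

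Let $d_i=\xi_i+\zeta_i-\{\hat\mu_n(x)-\mu(x)\}\nu_i$. Then $\sum d_i=0$ and $\sum(d_i-\xi_i)^2=o_p(1)\sum\bar\nu_i^2=o_p(a_n^2)$. The last two statements in (12) therefore hold for the $d_i$.

In any ordering, $\hat\mu_m(x)-\hat\mu_n(x)=D_m/H_m$, where $D_m$ is the sum of the first $m$ of the $d_i$. We use the invariance principle for sampling without replacement (Billingsley, 1968, Theorem 24.1). It states that randomly ordered numbers with sum zero, sum of squares tending to one and maximum modulus tending to zero have a partial sum process converging to a Brownian bridge. Applying it along almost surely convergent subsequences shows that the conditional law of

$$Q_n=n^{-1}\sum_{m=\lfloor cn\rfloor}^nD_m^2/a_n^2$$

given the data converges in probability to that of $Q_1$. Also $E(D_m^2\mid\text{data})=m(n-m)\sum d_i^2/\{n(n-1)\}$. Hence the conditional mean of $Q_n$ tends to $\int_c^1t(1-t)\,dt=1/c_1=EQ_1$.

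To control $H_m$, split each $\nu_i$ into its positive and negative parts. These are bounded, and with probability tending to one their totals are at most a constant times $nb$. Bernstein's inequality holds for sampling without replacement (Hoeffding, 1963, Theorem 4). Apply it to each part on a fixed fine grid of values of $m/n$, and use monotonicity between grid points. For each $\epsilon>0$ this gives positive constants $C_\epsilon,c_\epsilon$ such that, with probability tending to one,

$$\mathrm{pr}\left(\max_m|H_m-mH_n/n|>\epsilon nb\ \Big|\ \text{data}\right)\le C_\epsilon\exp(-c_\epsilon nb).$$

Since $\log L=o(nb)$, we have $H_m=mbf(x)\{1+o_p(1)\}$ uniformly over $m\ge\lfloor cn\rfloor$ and all $L$ orderings. Thus $\tilde V_n^2/s_n^2$ equals $1+o_p(1)$ times the average of $L$ conditionally independent copies of $Q_n$.

For fixed $L$, their conditional limit law is nonrandom, so they are asymptotically independent of (13). This proves the convergence in (i). The limit is a nondegenerate normal scale mixture, whose fourth moment is infinite or exceeds three times its squared variance, so it is not normal. For (ii), nonnegative variables that converge in law with convergent means are uniformly integrable. The weak law of large numbers for triangular arrays then shows that the average tends to $1/c_1$. ∎

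*Proof of Theorem 2.* (i) Put $S_0=\emptyset$. For distinct $r,t\in\{0,\ldots,B\}$ define

$$S_{rt}=S_r\triangle S_t,\qquad\hat\theta_{rt}=\hat\theta_{S_{rt}}(Z^{S_r}),\qquad\beta_{rt}=\beta_{S_{rt}}(Z^{S_r}).$$

We use two facts. First, reflecting $S_{rt}$ turns $Z^{S_r}$ into $Z^{S_t}$. By (5) and (6), almost surely,

$$|\hat\theta_{rt}+\hat\theta_{tr}-2\theta|\le\beta_{rt}+\beta_{tr}\qquad(r\ne t).\tag{14}$$

Second, for every $r$, and apart from the order of the subsets,

$$\left(Z^{S_r},(S_{rt})_{t\ne r}\right)\text{ has the same distribution as }\left(Z,(S_t)_{t=1}^B\right).\tag{15}$$

In the group scheme, the $S_{rt}$ run through the nonempty members of the group, and (5) applies. In the random scheme with $r\ge1$, we have $S_{r0}=S_r$, and given $S_r$ the other $S_{rt}$ are independent and uniform. Given all the subsets, $Z^{S_r}$ has the law of $Z$. This proves (15).

Let $N_r$ be the number of $t\ne r$ with $\hat\theta_{rt}-\beta_{rt}\le\theta$. Then $\theta<\ell$ if and only if $N_0\le k-1$. By (14),

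$$(\hat\theta_{rt}-\beta_{rt})+(\hat\theta_{tr}-\beta_{tr})\le2\theta,$$

so every pair $\{r,t\}$ is counted in at least one of $N_r$ and $N_t$. Suppose that $v$ indices have $N_r\le k-1$. Counting the pairs among them gives $v(v-1)/2\le v(k-1)$, so $v\le2k-1$. By (15),

$$(B+1)\,\mathrm{pr}(N_0\le k-1)=E(v)\le2k-1.$$

The upper endpoint is treated in the same way. This argument is valid for all $1\le k\le B$.

(ii) Let $Z_i\sim N(\theta,1)$ and $\phi_i(z)=2\theta-z$. Use all nonempty subsets, and fix $j\ge1$. If $\min S\le j$ or $|S\setminus\{n\}|<2$, put $\hat\theta_S=Z_{\min S}$. Otherwise let $i<i'$ be the two smallest elements of $S$ and put

$$\hat\theta_S=Z_i\pm\lambda(Z_i-Z_{i'}),$$

with the plus sign when $n\in S$. These estimators are linear and unbiased, and satisfy (6) with $\beta_S=0$.

Subsets of the second kind form pairs that differ only in the element $n$. For fixed $n$, with probability tending to one as $\lambda\to\infty$, exactly one estimate in every pair is at most $\theta$. If also $Z_1,\ldots,Z_j>\theta$, then at most $2^{n-j-1}+2n$ estimates are at most $\theta$. Take $k=2^{n-j-1}+2n+1$. Then $\liminf_{\lambda\to\infty}\mathrm{pr}(\theta<\ell)\ge2^{-j}$, whereas $k/(B+1)\to2^{-j-1}$ as $n\to\infty$. ∎

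*Proof of Proposition 1.* Let $U$ be a uniform random subset independent of $(Z,S)$. Fix $Z$, let $A=\{U:W(Z^U)\le\alpha\}$, and let $a$ be the uniform measure of $A$. By (5), $\mathrm{pr}(W\le\alpha)=E(a)$.

The pair $(U,U\triangle S)$ is exchangeable. By (6), the inequality $\hat\theta_S-\beta_S\le\theta$ holds at $Z^U$ or at $Z^{U\triangle S}$. Hence, for almost every $Z$,

$$\mathrm{pr}(U\in A,\ U\triangle S\in A)\le2\alpha a.\tag{16}$$

If $p\le1/2$, the transition from $U$ to $U\triangle S$ has the nonnegative eigenvalues $(1-2p)^{|J|}$ in the Walsh basis indexed by subsets $J$. The left side of (16) is then at least $a^2$, so $a\le2\alpha$.

If $p>1/2$, we use reverse hypercontractivity (Mossel et al., 2006). It states that two uniform binary strings, with independent coordinate pairs of correlation $\varrho\in[0,1)$, fall in two given sets of measure $a$ with probability at least $a^{2/(1-\varrho)}$. Apply this to $U$ and the complement of $U\triangle S$, for which $\varrho=2p-1$. Then (16) gives $a^{1/(1-p)}\le2\alpha a$, which is the stated bound.

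For subsample means of independent $N(\theta,1)$ observations, the conditional law of $n^{1/2}(\hat\theta_S-\bar Z)$ tends to $N\{0,(1-p)/p\}$. With $\Phi$ the standard normal distribution function,

$$\mathrm{pr}(W\le\alpha)\to\Phi\left[\{(1-p)/p\}^{1/2}\Phi^{-1}(\alpha)\right].$$

The right side is $\alpha^{(1-p)/p+o(1)}$ as $\alpha\to0$, so the exponent is sharp. ∎

*Proof of Theorem 3.* (i) Statements (14) and (15) hold with norms. Let $C_r=C(Z^{S_r})$ and $y_r=C_r-\theta$. Let $R_r$ be the $k$th largest of

$$q_{rt}=\|\hat\theta_{rt}-C_r\|+\beta_{rt}\qquad(t\ne r).$$

Form a graph whose vertices are the indices with $\|y_r\|>3R_r$, and let $v$ be their number. Join $r$ and $t$ if $q_{rt}\le R_r$ and $q_{tr}\le R_t$. For each $r$, at most $k-1$ of the $q_{rt}$ exceed $R_r$. The graph therefore has at least $v(v-1)/2-v(k-1)$ edges.

Along an edge, (14) gives

$$\|y_r+y_t\|\le\|C_r-\hat\theta_{rt}\|+\|C_t-\hat\theta_{tr}\|+\beta_{rt}+\beta_{tr}\le R_r+R_t.$$

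Suppose that $r,t,w$ form a triangle, with $R_r$ the largest of the three radii. The identity

$$2y_r=(y_r+y_t)+(y_r+y_w)-(y_t+y_w)$$

gives $\|y_r\|\le R_r+R_t+R_w\le3R_r$, a contradiction.

By Mantel's theorem, a triangle-free graph on $v$ vertices has at most $v^2/4$ edges. Thus $v(v-1)/2-v(k-1)\le v^2/4$, so $v\le4k-2$. By (15), $(B+1)\,\mathrm{pr}(\|C-\theta\|>3R)=E(v)\le4k-2$.

(ii) Take the space of real functions on $\{-1,1\}^n$ with the supremum norm, and let $1_s$ be the indicator of the point $s$. Let $Z_i=(\theta,s_i)$, where the $s_i$ are independent fair signs, and let $\phi_i$ reverse $s_i$. For nonempty $S$, put

$$\hat\theta_S=\theta+2(1_s-1_{s^S}),\qquad\beta_S=0,\qquad C=\theta+4\cdot1_s-1.$$

Conditions (5) and (6) hold. Every coordinate of $\hat\theta_S-C$ is $\pm1$, so $R=1$, while $\|C-\theta\|=3$. ∎

*Proof of Theorem 4.* Condition on the design, and let $\phi_i$ replace $Y_{ij}$ by $2\mu(X_{ij})-Y_{ij}$ for all $j$. Then (5) holds. Reflecting $S$ leaves the weights and the allowance in (9) unchanged. Consequently, the values of $\hat\mu_S(x)-\mu(x)$ at $Z$ and at $Z^S$ have sum

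$$2\sum_{i\in S}\sum_jw_{ij}\{\mu(X_{ij})-\mu(x)-\mu'(x)(X_{ij}-x)\}.$$

Its modulus is at most $2\beta_S(x)$. Thus (6) holds at each $x$, and it holds in the supremum norm with allowance $\sup_{\mathcal X}\beta_S$. Theorems 2 and 3 complete the proof. ∎

*Proof of Theorem 5.* Write $S=S_r$, $h=\hat b_S$ and $u_{ij}=(X_{ij}-x)/h$. Choose $\epsilon_n\to0$ so that $|h/b-1|\le\epsilon_n$ and $|2|S|/n-1|\le\epsilon_n$ with probability tending to one. Work on this event, conditionally on $S$ and the omitted subjects.

For $l=0,1,2$, put $M_l=\sum_{i\in S}n_i^{-1}\sum_ju_{ij}^lK(u_{ij})$. Its conditional mean is $|S|h\{f(x)\int u^lK(u)\,du+o(1)\}$ and its conditional variance is $O(nb)$. Hence $2(M_0,M_1,M_2)/\{nbf(x)\}\to(1,0,\kappa)$ in probability. With probability tending to one, the local linear weights exist and equal

$$w_{ij}=\frac{K(u_{ij})(M_2-M_1u_{ij})}{n_i(M_0M_2-M_1^2)}=\frac{2K(u_{ij})(A_0+A_1u_{ij})}{n_i\,nbf(x)},$$

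where $A_0\to1$ and $A_1\to0$ in probability. This and Taylor's theorem give

$$\beta_S(x)=M\kappa b^2/2+o_p(b^2),\qquad\sum w_{ij}\mu(X_{ij})=\mu(x)+\kappa\mu''(x)b^2/2+o_p(b^2).$$

Let $g$ be a bounded function supported within $O(b)$ of $x$. The sum $\sum_{i\in S}n_i^{-1}\sum_je_{ij}g(X_{ij})$ has conditional mean zero and variance $O(a_n^2\sup g^2)$, by the calculation preceding (12). Apply this first to $g(t)=K\{(t-x)/h\}-K\{(t-x)/b\}$, whose supremum norm is $O(\epsilon_n)$, and then to the term multiplying $A_1$. We obtain

$$\hat\mu_S(x)=\mu(x)+\kappa\mu''(x)b^2/2+2s_n\sum_{i\in S}\xi_i/a_n+o_p(s_n).$$

The same calculation with all subjects gives

$$\tilde\mu_n(x)=\mu(x)+\kappa\mu''(x)b^2/2+s_n\sum_{i=1}^n\xi_i/a_n+o_p(s_n).\tag{17}$$

Subtraction proves (10), with $G_r=\sum_i\{2\cdot1(i\in S_r)-1\}\xi_i/a_n$. Its conditional normal limit follows from (12) and Lindeberg's theorem.

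For each choice of sign, the variables

$$\left[\hat\mu_{S_r}(x)-\tilde\mu_n(x)\pm\{\beta_{S_r}(x)-M\kappa b^2/2\}\right]/s_n$$

are independent and identically distributed given the data. Their conditional law tends in probability to $N(0,1)$. As $B\to\infty$, their empirical quantiles therefore converge to the normal quantiles, which proves (11). The coverage statement follows from (11), (12) and (17). ∎

*Proof of Theorem 6.* (i) Let $Z'$ be the independent copy. Treat $(Z_i,Z_i')$ as one subject, and let its reflection swap the two components. The differences $\Delta_S=\hat\theta_S(Z)-\hat\theta_S(Z')$ satisfy (5) and (6) with parameter zero and no bias allowance.

Write $I'=[\ell',u']$. If $u'<\ell$, then at most $2k-2$ of the $\Delta_{S_r}$ are nonpositive. The proof of Theorem 2(i), with $2k-1$ in place of $k$, gives

$$\mathrm{pr}(u'<\ell)\le(4k-3)/(B+1)=\delta/2.$$

Exchanging $Z$ and $Z'$ proves the first assertion.

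The second is a probabilistic form of the fractional Helly theorem for intervals (Abbott & Katchalski, 1979), and we include the argument. Put $F_1(t)=\mathrm{pr}(u<t)$ and $F_2(t)=\mathrm{pr}(\ell>t)$. Their sum $\mathrm{pr}(t\notin I)$ is lower semicontinuous and tends to one as $|t|\to\infty$. It therefore attains its minimum $\pi$ at some $\theta^*$. Since $F_2(\ell)$ is stochastically no larger than a uniform variable,

$$\delta/2\ge EF_1(\ell)\ge E\{\pi-F_2(\ell)\}_+\ge\int_0^1(\pi-t)_+\,dt=\pi^2/2.$$

Hence $\pi\le\delta^{1/2}$.

(ii) Let the $Z_i$ be uniform on $(0,1)$ and let $\hat\theta_S=\min_{i\in S}Z_i$. Use all nonempty subsets, with $k=2^{n-j}$. Then $I=[Z_{(1)},Z_{(j)}]$ and $\delta\le8\cdot2^{-j}$. Put $t_0=j/(en)$.

For $t\le t_0$, we have $\mathrm{pr}(t\notin I)\ge(1-t_0)^n\to e^{-j/e}$. For $t>t_0$, the probability is at least that of exactly $j$ observations falling below $t_0$. As $n\to\infty$, this tends to

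$$e^{-j/e}(j/e)^j/j!\ge e^{-j/e}/(ej^{1/2}).$$

Since $e^{-j/e}=(2^{-j})^{1/(e\log2)}$, letting $j\to\infty$ proves the claim. ∎
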